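\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}

\title{Depth keeps creating spurious local minima\\ when the layers are stochastic matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang~\cite{zhang2019} proved that, for a convex differentiable loss, a deep linear network has spurious local minima only if the two layer network does. We show that when the layers are constrained to be stochastic matrices, no reduction to any bounded depth is possible. This is so even for the quadratic loss and $3\times3$ layers, although the constraint is convex and every depth represents the same maps. For every $n\geq3$, the distance from the uniform $n\times n$ matrix to the targets that have a spurious local minimum at depth $k$ is $\Theta((n-1)^{-k})$, however much the hidden layers are widened. Zhang's theorems do survive for products within this distance of rank one. For $n=3$ the failure is typical: a target at distance $\eps$ from uniform, in almost any direction, acquires its first spurious local minimum at depth $\log_2(1/\eps)+O(\log\log(1/\eps))$.
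\end{abstract}

\section{Introduction}

Can extra layers alone make a loss landscape worse? Linear networks are the natural place to ask, because their depth can grow while the maps they represent stay the same. For unconstrained weights, and as far as local minima are concerned, the answer is no. Baldi and Hornik~\cite{baldi1989} and Kawaguchi~\cite{kawaguchi2016} treated the quadratic loss. Laurent and von~Brecht~\cite{laurent2018} treated all convex differentiable losses in networks without a bottleneck. Zhang~\cite{zhang2019} then proved a reduction that holds for all widths and for each such loss separately: a spurious local minimum of a deep network has full rank, and it yields a spurious local minimum of the two layer network.

One may hope that this reduction extends to layers taken from a convex set that is closed under multiplication, perhaps with ``two'' replaced by a number depending on the width. We test this on a basic example of such a set. A matrix is \emph{stochastic} if it is nonnegative and its columns sum to one. A \emph{stochastic network} is a product $M_k\cdots M_1$ of stochastic matrices $M_i\in\R^{d_i\times d_{i-1}}$, that is, a Markov chain from the input to the output through $k-1$ hidden variables. We call it an \emph{$n$-state network} if $d_0=d_k=n$ and all hidden widths are at least $n$. Every $n$-state network represents exactly the stochastic $n\times n$ matrices, so the problem in terms of the product is convex and independent of the depth.

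Our main result shows that the landscape nevertheless never stabilizes. Below $\|\cdot\|$ is the Frobenius norm and $\one$ is the all-ones vector.

\begin{theorem}\label{thm:main}
Let $n\geq3$ and let $\mu\in\R^n$ be a positive probability vector. There are constants $c,C,k_0>0$ such that the following holds for the loss $\|M_k\cdots M_1-Y\|^2$ with a stochastic target $Y$.
\begin{enumerate}
\item[(a)] If $\|Y-\mu\one^T\|\leq c\,(n-1)^{-k}$, then no $n$-state network of depth at most $k$ has a spurious local minimum.
\item[(b)] For every $k\geq k_0$ there is a positive $Y$ with $\|Y-\mu\one^T\|\leq C\,(n-1)^{-k}$ for which every $n$-state network of depth at least $k$ has a spurious local minimum.
\end{enumerate}
\end{theorem}

Since the two radii agree up to a constant factor, new bad instances appear every constant number of layers. This rules out a reduction to bounded depth, with or without a bottleneck.

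\begin{corollary}\label{cor:none}
There is an absolute constant $b$ with the following property. For all $m,n\geq3$ and $k\geq1$ there is a convex quadratic loss on $\R^{m\times n}$ such that, among the stochastic networks with all hidden widths at least $3$, none of depth at most $k$ has a spurious local minimum and all of depth at least $k+b$ do.
\end{corollary}

Part (a) of Theorem~\ref{thm:main} comes from a general statement about how far the results of~\cite{zhang2019} do extend. Define the \emph{spread} of a positive stochastic matrix $W$ by
\[\tau(W)=1-\min_a\frac{\min_b W_{ab}}{\max_b W_{ab}}\,.\]
It vanishes exactly when $W$ has rank one.

\begin{theorem}\label{thm:survive}
Let $f:\R^{m\times n}\to\R$ be convex and differentiable. Consider a stochastic network of depth $k$ with $d=\min_{0\leq i\leq k}d_i\geq2$. Let $W$ be the product at a spurious local minimum of $f(M_k\cdots M_1)$, and suppose that $W$ is positive and $\tau(W)<(d-1)^{-k}$. Then $d<\min(m,n)$, $W$ has rank $d$, and $W$ is also the product at a spurious local minimum of the two layer stochastic network of hidden width $d$.
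\end{theorem}

The minima we construct for Theorem~\ref{thm:main}(b) have $d=m=n$ and spread $O((d-1)^{-k})$. So for every $d\geq3$ the threshold in Theorem~\ref{thm:survive} is optimal up to a factor depending only on $d$.

The targets in Theorem~\ref{thm:main}(b) are specially chosen. For three states, almost any direction will do.

\begin{theorem}\label{thm:typical}
Let $\mu\in\R^3$ be a positive probability vector. For almost every $3\times3$ matrix $Z$ with zero row and column sums, there is a constant $C$ such that the following holds for all small $\eps>0$, with the quadratic loss and the target $Y=\mu\one^T+\eps Z$. No $3$-state network of depth at most $\log_2(1/\eps)-C$ has a spurious local minimum, and every $3$-state network of depth at least $\log_2(1/\eps)+\log_2\log_2(1/\eps)+C$ has one.
\end{theorem}

\paragraph{Overview of the proof.} If all the layers can be made positive by a small change that keeps the product, then the inequality constraints are inactive and~\cite{zhang2019} applies. If they cannot, linear programming duality gives a nonnegative matrix of trace zero whose $k$-th power factors through $W$. Trace zero forces a second eigenvalue of relative size at least $1/(d-1)$, so $W$ cannot be very close to rank one.

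For the converse we take layers close to a companion matrix of trace zero whose eigenvalues, other than $1$, are close to $-1/(n-1)$. We spread their arguments so that the $k$-th power is within $O((n-1)^{-k})$ of rank one. An inequality between minors then shows that all nearby products lie on one side of a hypersurface, and we put the target on the other side. For Theorem~\ref{thm:typical} we use a planar variant of this construction, whose hypersurface is close to the set of singular matrices. It turns the best rank two approximation of the target into a nearby local minimum.

\subsection{Related work}

Reductions from deep to shallow linear networks appear in~\cite{lu2017} for the quadratic loss and in~\cite{zhang2019} in general. The papers~\cite{nouiehed2018,trager2020} explain such results through the geometry of the product map. Spurious local minima are known to occur for nondifferentiable losses~\cite{laurent2018}, for convolutional layers~\cite{kohn2022}, and in nonnegative low rank recovery~\cite{rzhang2025}. In all three cases two factors already suffice. With weight decay the landscape does depend on the depth (see~\cite{kamber2026}), but so does the objective induced on the product. We know of no earlier example in which, with the width and the represented maps fixed, the first spurious local minimum appears at an arbitrarily large depth.

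Several of our tools have precedents. Stochastic factorizations into two factors are studied as nested simplices in~\cite{mond2003}, and through infinitesimal motions and their dual cone in~\cite{krone2021}. The dual certificate in our Lemma~\ref{lem:unlock} is a strong shift equivalence in the sense of Williams~\cite{williams1973}, and we use his passage from there to a shift equivalence. Nonnegative companion matrices with a single positive eigenvalue appear in~\cite{friedland1978}. Moving one vertex of a triangle toward another is the elementary step in the Markov embedding problem~\cite{johansen1979}. The proof of the auxiliary Lemma~\ref{lem:minors} follows the method that Ogranovich~\cite{ogranovich2020} used for vectors in the plane, and its extremal configuration is the one studied by Karp~\cite{karp2019}.

\section{Preliminaries}

\paragraph{Stochastic networks.} A \emph{tuple} is a sequence $M=(M_1,\ldots,M_k)$ of stochastic matrices of the given sizes, and $\Phi(M)=M_k\cdots M_1$ is its product. Empty products are identities. ``Positive'' and ``nonnegative'' are meant entrywise. We write $e_i$ for the standard basis vectors, $\aff$ for the affine hull, and $V=\{v\in\R^n:\one^Tv=0\}$. A square matrix whose column sums are all equal maps $V$ into itself.

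\paragraph{Local minimum.} Local and global minima of $f\circ\Phi$ are taken over tuples, so they respect the constraints. As in~\cite{zhang2019}, a local minimum need not be strict, and it is \emph{spurious} when it is not global. A tuple that is close enough to a local minimum and has the same product is again a local minimum.

\bigskip

We use the following combination of Lemma~1 of~\cite{zhang2019} and Theorem~3 of~\cite{laurent2018}.

\begin{theorem}\label{thm:known}
Let $g$ be convex and differentiable, let $N_1,\ldots,N_k$ be a local minimum of $g(N_k\cdots N_1)$ over unconstrained real matrices, and let $N$ be their product. Either $g'(N)=0$, or the smallest width is less than both the input and the output dimension and equals the rank of $N$.
\end{theorem}

\section{Proofs}

Theorems~\ref{thm:main} and~\ref{thm:survive} rest on two complementary facts about the product map. Neither involves a loss.

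\begin{lemma}\label{lem:unlock}
Let $d=\min_i d_i\geq2$. If $W=\Phi(M)$ is positive and $\tau(W)<(d-1)^{-k}$, then there are tuples of positive matrices with product $W$ arbitrarily close to $M$.
\end{lemma}

\begin{lemma}\label{lem:lock}
Let $n\geq3$ and let $\mu\in\R^n$ be a positive probability vector. For every large $k$ there is a tuple $M$ of $k$ invertible $n\times n$ matrices whose product $W$ is positive and has the following properties. First, $\|W-\mu\one^T\|=O((n-1)^{-k})$, with a constant depending only on $n$ and $\mu$. Second, on a neighborhood of $W$ in the affine space of matrices with unit column sums, there is a smooth function $\psi$ with $\nabla\psi(W)\neq0$ such that
\begin{equation}\label{eq:side}
\psi(\Phi(M'))\geq\psi(W)
\end{equation}
for all tuples $M'$ near $M$.
\end{lemma}

We also need to know that extra depth and extra width do not remove these local minima.

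\begin{lemma}\label{lem:pad}
Suppose that a tuple $M$ of $k$ invertible $n\times n$ matrices is a local minimum of $f\circ\Phi$. Then every $n$-state network of depth at least $k$ has a local minimum with the same product.
\end{lemma}
\begin{proof}
Appending an identity layer preserves local minimality, since after a small perturbation it can be multiplied into its neighbor. So we may assume the depth is $k$.

Let $E_j\in\R^{d_j\times n}$ be the identity with zero rows appended, and let $R_j\in\R^{n\times d_j}$ be the identity with columns $\one/n$ appended. The layers $E_jM_jR_{j-1}$ are stochastic and have product $\Phi(M)$. Given a nearby tuple $\wt M$, put $A_j=\wt M_k\cdots\wt M_{j+1}$ and $S_j=A_jE_j$. Then $S_j$ is invertible, and $R'_j=S_j^{-1}A_j$ is close to $R_j$ and has unit column sums. Its first $n$ columns form the identity and its other columns are positive, so it is stochastic. Hence
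\[M'_j=S_j^{-1}S_{j-1}=R'_j\wt M_jE_{j-1}\]
is stochastic and close to $M_j$. Since $\Phi(M')=\Phi(\wt M)$, we get $f(\Phi(\wt M))\geq f(\Phi(M))$.
\end{proof}

We first derive the two theorems and the corollary.

\begin{proof}\textbf{(Theorem~\ref{thm:survive})}
By Lemma~\ref{lem:unlock} we may assume that every $M_i$ is positive. Let $V_i\subset\R^{d_i}$ be the subspace of vectors with sum zero. Fix a probability vector $c_0$ and put $c_i=M_ic_{i-1}$. Then $M_i$ is determined by $c_{i-1}\mapsto c_i$ and by its restriction $N_i:V_{i-1}\to V_i$. Any small change of $N_i$ keeps $M_i$ stochastic. So $N_1,\ldots,N_k$ is an unconstrained local minimum of a linear network with widths $d_i-1$. Its loss $g$ is $f$ composed with an affine map, so Theorem~\ref{thm:known} applies.

Suppose that $g'(N)=0$. Then the derivative of $f$ at $W$ vanishes in every direction $E$ with $\one^TE=0$ and $Ec_0=0$. It also vanishes in the directions $v\one^T$ with $v\in V_k$, because adding $v\one^T$ to $M_k$ adds $v\one^T$ to $W$. These directions span all matrices with zero column sums. By convexity $W$ minimizes $f$ over all stochastic matrices, which is impossible at a spurious local minimum.

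Therefore $d<\min(m,n)$ and $N$ has rank $d-1$, so $W$ has rank $d$. Choose $j$ with $d_j=d$, and write $A=M_kA_1$ and $B=B_1M_1$, where $A_1=M_{k-1}\cdots M_{j+1}$ and $B_1=M_j\cdots M_2$. We now argue as in~\cite{zhang2019}. Since $AB=W$ has rank $d$, the matrix $A_1$ has a left inverse $A_1^+$ and $B_1$ has a right inverse $B_1^+$. Small perturbations $E,F$ of $A,B$ with zero column sums are produced by the layers $M_k+EA_1^+$ and $M_1+B_1^+F$. These layers are stochastic, since $\one^TB_1^+F=\one^TB_1B_1^+F=0$. So $(B,A)$ is a local minimum of the two layer network. It is spurious because that network represents every product of the deep one.
\end{proof}

\begin{proof}\textbf{(Theorem~\ref{thm:main})}
For (a), let $c=\frac15\min_a\mu_a$ and $\eps=\|Y-\mu\one^T\|$. Let $W$ be the product at a local minimum. Mixing the last layer with $\mu\one^T$ moves the product along the segment from $W$ to $\mu\one^T$. The loss is convex on this segment and has a local minimum at $W$, so $\|W-Y\|\leq\eps$. Hence $|W_{ab}-\mu_a|\leq2\eps$ for all $a,b$. It follows that $W$ is positive and $\tau(W)\leq4\eps/\min_a\mu_a<(n-1)^{-k}$. Since $d=n$, Theorem~\ref{thm:survive} shows that the local minimum is not spurious.

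For (b), take $M,W,\psi$ from Lemma~\ref{lem:lock} and put $Y=W-\delta\nabla\psi(W)$. For small $\delta>0$ this is a positive stochastic matrix within $O((n-1)^{-k})$ of $\mu\one^T$. By~\eqref{eq:side} and Taylor's theorem there is a constant $B$ such that every nearby product $W+E$ satisfies $\langle\nabla\psi(W),E\rangle\geq-B\|E\|^2$. Thus
\[\|W+E-Y\|^2-\|W-Y\|^2\geq(1-2\delta B)\|E\|^2\geq0\]
when $\delta$ is small. So $M$ is a local minimum with positive loss, while the global minimum is zero. Lemma~\ref{lem:pad} extends this to all $n$-state networks of depth at least $k$.
\end{proof}

\begin{proof}\textbf{(Corollary~\ref{cor:none})}
Apply Theorem~\ref{thm:main} with three states and uniform $\mu$, and choose an integer $b\geq k_0$ with $2^{-b}C\leq c$. The target $Y$ that part (b) gives for depth $k+b$ satisfies the hypothesis of part (a) for depth $k$. Let $f(W)=\|SWR-Y\|^2$, where $R$ selects the first three columns, and $S$ keeps the first two rows and adds up the others. Replacing the first layer by its product with $R$, and the last by its product with $S$, is a continuous open surjection onto the tuples of a $3$-state network. So local and global minima of the two problems correspond.
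\end{proof}

We turn to the two main lemmas.

\begin{proof}\textbf{(Lemma~\ref{lem:unlock})}
We look for matrices $X_i\in\R^{d_i\times d_i}$, with $X_0=0$ and $X_k=0$, such that $X_iM_i-M_iX_{i-1}$ is positive at every zero entry of $M_i$. Given these, the matrices $M_i(t)=e^{tX_i}M_ie^{-tX_{i-1}}$ are positive for small $t>0$ and have product $W$. Let $D_i=\diag(\one^TM_k(t)\cdots M_{i+1}(t))$, so that $D_0$ and $D_k$ are identities. Then the matrices $D_iM_i(t)D_{i-1}^{-1}$ are positive and stochastic, have product $W$, and tend to $M_i$ as $t\to0$.

Suppose that no such $X_i$ exist. By Gordan's theorem of the alternative, there are nonnegative matrices $H_i\in\R^{d_{i-1}\times d_i}$, not all zero, with $\tr(H_iM_i)=0$ and
\[\sum_{i=1}^k\tr\big(H_i(X_iM_i-M_iX_{i-1})\big)=0\quad\text{for all }X_1,\ldots,X_{k-1}.\]
This says that $M_iH_i=H_{i+1}M_{i+1}$ for $0<i<k$. So we can define nonnegative matrices $\Lambda_0,\ldots,\Lambda_k$ of trace zero by
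\[\Lambda_{i-1}=H_iM_i,\qquad\Lambda_i=M_iH_i\qquad(1\leq i\leq k).\]
They all have the same nonzero eigenvalues, with multiplicity, and there are at most $d$ of these. With $H=H_1\cdots H_k$, induction gives
\[\Lambda_kW=W\Lambda_0,\qquad WH=\Lambda_k^k\,.\]

If $\Lambda_i=0$ with $i\geq1$, then $\one^TH_i=\one^T\Lambda_i=0$, so $H_i=0$ and $\Lambda_{i-1}=0$. Hence $\Lambda_k\neq0$. As $W$ is positive, the identity $\Lambda_kW=W\Lambda_0$ shows first that $\Lambda_0\neq0$, and then that $\Lambda_k$ has no zero row. So $\Lambda_k$ has positive spectral radius, and we scale all the $H_i$ to make it $1$. By the Perron--Frobenius theorem, $\Lambda_kx=x$ for some nonzero $x\geq0$, and $x=WHx$ is positive. The other nonzero eigenvalues number at most $d-1$ and sum to $-1$. So one of them, $\lambda$, has real part at most $-1/(d-1)$. Let $z$ be an eigenvector for $\lambda$.

We finish with Doeblin's contraction argument. The matrix $Q_{ac}=(WH)_{ac}\,x_c/x_a$ has unit row sums. Put $\tau=\tau(W)$, $w_a=\max_bW_{ab}$ and $h=H^T\one$. Then $(WH)_{ac}\geq(1-\tau)w_ah_c$ and $x_a\leq w_a\langle h,x\rangle$, so
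\[Q_{ac}\geq(1-\tau)\,\frac{h_cx_c}{\langle h,x\rangle}\,.\]
Thus every row of $Q$ dominates $1-\tau$ times the same probability vector. Consequently $Q$ multiplies the diameter of the set of entries of a complex vector by at most $\tau$. The vector $(z_a/x_a)_a$ is not constant, because $\lambda\neq1$, and it is an eigenvector of $Q$ for $\lambda^k$. Therefore $\tau\geq|\lambda|^k\geq(d-1)^{-k}$, a contradiction.
\end{proof}

For Lemma~\ref{lem:lock} we need an inequality between minors. Let $2\leq\ell\leq K-2$, and let $v_0,\ldots,v_{K-1}$ be vectors in an $\ell$-dimensional real space. Call them \emph{oriented} if the determinants $\det(v_{i_1},\ldots,v_{i_\ell})$ with $i_1<\cdots<i_\ell$ are nonzero and have a common sign. Call them \emph{regular} if these determinants are a fixed nonzero multiple of $\prod_{a<b}\sin(\pi(i_b-i_a)/K)$. Reading indices modulo $K$, write $[I]$ for the absolute value of the determinant with index set $I$, and put
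\[a_j=\frac{[\,j-1,\ j+1,\ldots,j+\ell-1\,]}{[\,j,\ j+1,\ldots,j+\ell-1\,]}\,.\]
The product of all $K$ of the $a_j$ is unchanged when any vector is multiplied by a nonzero scalar.

\begin{lemma}\label{lem:minors}
Among oriented configurations, $\prod_ja_j$ is minimized by the regular ones.
\end{lemma}
\begin{proof}
For $0\leq a\leq\ell$ and $0\leq b\leq K-\ell$ let $I_{a,b}=\{1,\ldots,a\}\cup\{a+b+1,\ldots,b+\ell\}$. Let $G_{a,b}$ be the geometric mean of $[I_{a,b}+j]$ over all $j$. On the boundary of this rectangle of pairs $(a,b)$, the set $I_{a,b}$ is a cyclic interval, so $G_{a,b}=G_{0,0}$. Scale the vectors so that $G_{0,0}=1$. Then $\prod_ja_j=G_{1,1}^K$.

In the interior of the rectangle, the three-term Pl\"ucker relation for an oriented configuration reads
\[[I_{a,b}+j]\,[I_{a,b}+j+1]=[I_{a+1,b}+j]\,[I_{a-1,b}+j+1]+[I_{a,b+1}+j]\,[I_{a,b-1}+j+1]\,.\]
The geometric mean is superadditive, so
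\[G_{a,b}^2\geq G_{a+1,b}G_{a-1,b}+G_{a,b+1}G_{a,b-1}\,.\]
For a regular configuration $[I+j]$ does not depend on $j$, so its means $G^*_{a,b}$ satisfy this with equality. Hence $u=G/G^*$ equals $1$ on the boundary, and in the interior
\[u_{a,b}^2\geq\theta_{a,b}\,u_{a+1,b}u_{a-1,b}+(1-\theta_{a,b})\,u_{a,b+1}u_{a,b-1}\]
with $0<\theta_{a,b}<1$. If $\min u<1$, this inequality fails at a minimizer with the largest $a$. So $u_{1,1}\geq1$.
\end{proof}

\begin{proof}\textbf{(Lemma~\ref{lem:lock})}
Put $\ell=n-1$ and $K=k+\ell$. We first prove the lemma with $\mu$ replaced by a vector $\mu_k$ that arises from the construction.

\medskip\noindent\emph{Step 1: the tuple.}
For $1\leq a\leq\ell$ let $\omega_a=\exp(\mathrm{i}\pi(\ell+1-2a)/K)$, and let $r=1/\sum_a\omega_a$. Then $r$ is real and $r=\ell^{-1}(1+O(K^{-2}))$. Write
\[(z-1)\prod_{a=1}^{\ell}(z+r\omega_a)=z^n-\sum_{i=1}^nc_iz^{i-1}\,.\]
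The $c_i$ are real, they sum to $1$, and $c_n=0$. As $k\to\infty$ the polynomial tends to $(z-1)(z+1/\ell)^\ell$. There the coefficient of $z^{n-j}$ is $\binom{\ell}{j}\ell^{-j}-\binom{\ell}{j-1}\ell^{1-j}$, which is negative for $2\leq j\leq n$. So $c_1,\ldots,c_{n-1}$ have positive limits.

Let $P$ be the companion matrix, with $Pe_i=e_{i+1}$ for $i<n$ and $Pe_n=\sum_ic_ie_i$. It is stochastic for large $k$, and it tends to an invertible irreducible matrix. So $P^{-1}$ is bounded, and the stationary vector $\mu_k$ of $P$ has a positive limit. On $V$ the eigenvalues of $P$ are the distinct numbers $-r\omega_a$, and their $K$-th powers coincide. Hence $P^k=\pm r^KP^{-\ell}$ on $V$, and
\begin{equation}\label{eq:close}
\|P^k-\mu_k\one^T\|=\|P^k(I-\mu_k\one^T)\|=O(\ell^{-k})\,.
\end{equation}

Call a position $(a,b)$ \emph{forbidden} if $a\leq b<n$ or $a=b=n$, and \emph{free} otherwise. Let $\cP$ be the affine space of matrices with unit column sums that vanish at the forbidden positions. Let $\cG$ be the group of invertible matrices with unit column sums of the form $U\oplus1$, where $U$ is lower triangular of size $n-1$. Then $P\in\cP$, and $\cP$ is preserved under multiplication by $\cG$ on either side.

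Let $X$ be the lower triangular matrix with zero column sums and $X_{ab}=n-a$ for $a>b$. Its last row and last column vanish. For $t>0$ the matrix $e^{tX}$ lies in $\cG$, and $(e^{tX})_{ba}$ is positive if $(a,b)$ is forbidden and zero otherwise. Define
\[g_j=e^{(n+j)tX},\qquad M_j=g_j^{-1}Pg_{j-1}\in\cP\,.\]
The free positions at which $P$ vanishes are those with $a\geq b+2$. At such a position the derivative of $(M_j)_{ab}$ at $t=0$ is
\[(n+j-1)X_{a-1,b}-(n+j)X_{a,b+1}=j+a-1>0\,.\]
So for small $t>0$ each $M_j$ is stochastic, invertible, and positive at all free positions. We fix $t$ so small that $W=\Phi(M)=g_k^{-1}P^kg_0$ also satisfies the bound~\eqref{eq:close}. In particular $W$ is positive for large $k$.

\medskip\noindent\emph{Step 2: the inequality for layers in $\cP$.}
Let $M'\in\cP^k$ be close to $M$. For $0\leq j\leq k$ put $S_j=g_kM'_k\cdots M'_{j+1}$ and $p_j=S_je_n$. For $1\leq i\leq\ell$ put $p_{k+i}=e_{n-i}$. We claim that
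\begin{equation}\label{eq:flag}
\aff(S_je_b,\ldots,S_je_{n-1})=\aff(p_{j+1},\ldots,p_{j+n-b})\qquad(0\leq j\leq k,\ 1\leq b<n).
\end{equation}
The inclusion $\subseteq$ holds for $j=k$ because $g_k\in\cG$. It passes from $j$ to $j-1$ because $M'_je_b\in\aff(e_{b+1},\ldots,e_n)$ for $b<n$. Equality follows by comparing dimensions, as $S_j$ is invertible.

Let $v_j=p_{j+1}-p_j\in V$ for $0\leq j<K$. For $1\leq j\leq k$ we have $M'_je_n\in\aff(e_1,\ldots,e_{n-1})$, so~\eqref{eq:flag} gives $p_{j-1}\in\aff(p_{j+1},\ldots,p_{j+\ell})$. This means that $v_{j-1}+v_j\in\spn(v_{j+1},\ldots,v_{j+\ell-1})$, and therefore
\[a_1=\cdots=a_k=1\,.\]

The remaining ratios $a_0,a_{-1},\ldots,a_{1-\ell}$ involve only $v_0,\ldots,v_{\ell-1}$ and the fixed vectors $v_k,\ldots,v_{K-1}$. We show that they are determined by $W'=\Phi(M')$. Put
\[u_i=g_kW'(e_{n-i-1}-e_{n-i})\qquad(0\leq i<\ell).\]
By~\eqref{eq:flag} with $j=0$, we have $u_0=v_0$ and $\spn(u_1,\ldots,u_i)=\spn(v_1,\ldots,v_i)$ for every $i<\ell$. Among $v_1,\ldots,v_{\ell-1}$, the numerator and the denominator of $a_{-i}$ both contain exactly $v_1,\ldots,v_{\ell-1-i}$. So these ratios do not change when $v_0,\ldots,v_{\ell-1}$ are replaced by $u_0,\ldots,u_{\ell-1}$. Define
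\[\psi(W')=a_0a_{-1}\cdots a_{1-\ell}\,,\]
computed with the $u_i$. This formula depends only on the restriction of $W'$ to $V$. It is homogeneous of degree $-1$ in that restriction, since $a_0$ has degree $-1$ and the other factors have degree $0$.

When $M'=M$ we have $p_j=P^{k-j}e_n$ for all $0\leq j\leq K$, so $v_j=P^{-j}v_0$. These vectors span $V$. So in a suitable complex eigenbasis, $(-r)^jv_j$ has coordinates $(\omega_1^{-j},\ldots,\omega_\ell^{-j})$. By the Vandermonde formula (see~\cite[Lemma~2.3]{karp2019}) the configuration $(-r)^jv_j$ is regular. In particular all the minors above are nonzero, $\psi$ is smooth and positive near $W$, and $(-r)^jv_j$ is oriented for $M'$ near $M$. Since $\psi(\Phi(M'))=\prod_ja_j$, Lemma~\ref{lem:minors} gives~\eqref{eq:side} for all $M'\in\cP^k$ near $M$.

\medskip\noindent\emph{Step 3: the gradient of $\psi$.}
Since $\psi$ depends only on the restriction to $V$, there is a linear map $\Gamma:V\to V$ such that its derivative at $W$ is
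\[d\psi(E)=\tr_V\big(\Gamma P^{1-k}g_kEg_0^{-1}\big)\qquad(\one^TE=0).\]
We show that $\Gamma$ is a positive scalar. Let $x\in V$ with $x_n=0$, and move $M_j$ in the direction $g_j^{-1}xe_n^Tg_{j-1}$. This stays in $\cP$, so by Step~2 the derivative of $\psi\circ\Phi$ is zero:
\[e_n^TP^{j-1}\,\Gamma\,P^{1-j}x=0\,.\]
Let $y_j$ be the restriction of $e_n^TP^{j-1}$ to $V$. The equation says that $y_j\Gamma$ vanishes on the kernel of $y_j$, so $y_j$ is a left eigenvector of $\Gamma$ for $1\leq j\leq k$. The functionals $y_1,\ldots,y_\ell$ are obtained from $e_n^T,\ldots,e_2^T$ by a unitriangular transformation, so they form a basis of $V^*$. By the Cayley--Hamilton theorem, $y_{\ell+1}$ is a combination of them with all coefficients nonzero, because $\prod_a(z+r\omega_a)$ has positive coefficients for large $k$. So all these eigenvectors have the same eigenvalue, and $\Gamma=\gamma I$.

Now take $E$ equal to $W$ on $V$. Homogeneity gives $d\psi(E)=-\psi(W)$, and the formula gives $d\psi(E)=\gamma\tr_VP=-\gamma$. Hence $\gamma=\psi(W)>0$, and $\nabla\psi(W)\neq0$.

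\medskip\noindent\emph{Step 4: all nearby tuples.}
If $M_j$ moves in any direction $D$ with zero column sums, then by Step~3 the derivative of $\psi\circ\Phi$ at $M$ is
\[\gamma\tr\big(g_jDg_{j-1}^{-1}\big)=\gamma\tr\big(De^{tX}\big)\,.\]
This is positive when $D$ moves mass from a free position to a forbidden position in the same column. There are finitely many such directions, so their derivatives remain positive near $M$. Every tuple $M'$ near $M$ is obtained from a nearby element of $\cP^k$ by a small nonnegative combination of such moves. So~\eqref{eq:side} extends from $\cP^k$ to all nearby tuples.

\medskip\noindent\emph{Step 5: from $\mu_k$ to $\mu$.}
Let $D_k$ be the diagonal matrix with $D_k\mu_k=\mu$. Both $D_k$ and $D_k^{-1}$ are bounded uniformly in $k$. For any tuple $M'$ define $D_{j-1}=\diag(\one^TD_jM'_j)$ for $j=k,\ldots,1$, and replace $M'_j$ by $D_jM'_jD_{j-1}^{-1}$. This is a homeomorphism of the set of tuples, whose inverse is the same construction with $D_k^{-1}$. Its effect on the product is to multiply by $D_k$ and normalize the columns. That map is a diffeomorphism of the positive stochastic matrices, is Lipschitz uniformly in $k$, and sends $\mu_k\one^T$ to $\mu\one^T$. Transporting $M$, $W$ and $\psi$ along it completes the proof.
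\end{proof}

It remains to prove Theorem~\ref{thm:typical}. We view a stochastic $3\times3$ matrix as the ordered triple of its columns in the probability triangle $\Delta$. A tuple of invertible matrices is then the same as a chain of nested triangles $\Delta=S_0\supseteq S_1\supseteq\cdots\supseteq S_k$, where now $S_j=M_k\cdots M_{k-j+1}$.

For a nondegenerate triangle $T=(Q,A,B)$ in a plane with coordinates $(x,y)$, such that $x(A)$ differs from $x(Q)$ and $x(B)$, define
\[w(T)=x(B)-x(A),\qquad\rho(T)=\frac{x(Q)-x(A)}{w(T)},\qquad h(T)=y(B)-y(A)-\frac{y(Q)-y(A)}{\rho(T)}\,.\]
Thus $h(T)$ is the signed vertical distance from the line $AQ$ to $B$.

\begin{lemma}\label{lem:triangle}
If $T'\subseteq T$ and $0<\rho(T)\leq\rho(T')$, then $-w(T')/w(T)-h(T')/h(T)\leq1$.
\end{lemma}
\begin{proof}
Write $T'=(Q',A',B')$, $\rho=\rho(T)$ and $\rho'=\rho(T')$. Invertible affine maps that send vertical lines to vertical lines preserve $\rho$, $\rho'$ and both ratios. So we may assume $A=(0,0)$, $B=(1,1)$ and $Q=(\rho,0)$, which gives $w(T)=h(T)=1$. Let $g=x-y$. On $T$ we have $y\geq0$, $g\geq0$ and $x+(1/\rho-1)g\leq1$. Therefore
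\[-w(T')-h(T')=x(A')+\Big(\frac1{\rho'}-1\Big)g(A')-y(B')-\frac{g(Q')}{\rho'}\leq x(A')+\Big(\frac1{\rho}-1\Big)g(A')\leq1\,.\qedhere\]
\end{proof}

\begin{proof}\textbf{(Theorem~\ref{thm:typical})}
The first assertion follows from Theorem~\ref{thm:main}(a). For the second, by Lemma~\ref{lem:pad} it is enough to find a spurious local minimum with invertible $3\times3$ layers at some depth $k=\log_2(1/\eps)+\log_2\log_2(1/\eps)+O(1)$.

\medskip\noindent\emph{Step 1: ordering the rows and columns.}
Almost every $Z$ has two distinct nonzero singular values. Write its singular value decomposition as $Z=Z_1+Z_2$, with leading term $Z_1=\xi\nu^T$ and $\xi,\nu\in V$. Let $\gamma\in V$ be a nonzero vector with $\sum_i\gamma_i\xi_i/\mu_i=0$. It is unique up to scale. For almost every $Z$, the entries of $\gamma$ have distinct nonzero absolute values, and the entries of $\nu$ are distinct and unevenly spaced. Put
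\[\kappa=\gamma_1/\gamma_3,\qquad\lambda=(\nu_1-\nu_2)/(\nu_3-\nu_2)\,.\]
Permuting the rows or the columns of $Y$ does not affect the problem. We claim that we can arrange
\begin{equation}\label{eq:order}
\det(Z|_V)>0,\qquad-\tfrac12<\kappa<1,\qquad\tfrac12<\lambda<2,\qquad(\tfrac32-\kappa)\lambda>1\,.
\end{equation}

One order of the rows gives $\kappa\in(0,1)$, and swapping rows $2$ and $3$ replaces it by $-\kappa/(1+\kappa)\in(-\frac12,0)$. One order of the columns gives $\lambda\in(\frac12,1)$, and swapping columns $1$ and $3$ replaces it by $1/\lambda$. Each swap changes the sign of the determinant. So two of the four combinations have positive determinant, and they differ by both swaps. Their values of $(\frac32-\kappa)\lambda$ multiply to
\[\Big(\frac32-\kappa\Big)\Big(\frac32+\frac{\kappa}{1+\kappa}\Big)=1+\frac{5(1-\kappa)(1+2\kappa)}{4(1+\kappa)}>1\,,\]
so one of them satisfies~\eqref{eq:order}. For that order put $\bar t=1/(3-2\kappa)$ and $\bar t'=\lambda/2$. Then $\frac14<\bar t<\bar t'<1$.

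\medskip\noindent\emph{Step 2: a family of chains.}
For small $\delta>0$ let $r=(1+\delta)/2$ and $s=(1-\delta)/2$. Let $p_j=((-r)^j,(-s)^j)$, and for $\frac14<t<1$ let
\[T_j(t)=\big(tp_j+(1-t)p_{j+1},\ p_{j+1},\ p_{j+2}\big)\,.\]
Since $p_{j+3}=rs\,p_j+(1-rs)p_{j+1}$ and $rs<\frac14$, we have $T_{j+1}(t')\subseteq T_j(t)$ for all such $t,t'$. Direct computation gives
\begin{equation}\label{eq:model}
\rho(T_j(t))=t/r,\qquad w(T_j(t))=(-r)^jr(1+r),\qquad h(T_j(t))=-(-s)^j\delta(1+s)\,.
\end{equation}

To let $\delta$ tend to zero we also use the coordinates $(u,y)$, where $u=(x-y)/\delta$. Define the vectors
\[a_s(t)=\big(t-(1-t)s,\ -s,\ s^2\big),\qquad b(t)=(t-1,\ -1,\ 1)\,.\]
The vertices of $T_0(t)$ have $x$-coordinates $a_r(t)$, $y$-coordinates $a_s(t)$ and $u$-coordinates $b(t)$. So in the $(u,y)$-plane $T_0(t)$ remains nondegenerate at $\delta=0$. Let $\beta_i$ be its barycentric coordinate functions. At the origin they are proportional to $(rs/t,\ 1-rs(1-t)/t,\ 1)$, and so they are positive. For $c$ in the interior of $\Delta$, let $\varphi_{c,t,\delta}$ be the projective map from $T_0(t)$ onto $\Delta$ whose $i$-th coordinate at $p$ is proportional to $c_i\beta_i(p)/\beta_i(0)$. It sends the origin to $c$, preserves the nesting of triangles, and is smooth in all its arguments, including at $\delta=0$.

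Let $\varphi_u(t),\varphi_y(t)\in V$ be the partial derivatives of $\varphi_{\mu,t,0}$ at the origin, and write $a=a_{1/2}$. For a sign $\sigma$, parameters $\theta=(z,t,t',\alpha)\in V\times\R^3$ and $\zeta\in\R$, define
\[\Psi_0(\theta,\zeta)=z\one^T+\sigma\alpha\,\varphi_u(t)\,a(t')^T+\sigma\zeta\,\varphi_y(t)\,e_1^T\,.\]
At $\delta=0$ the numbers $\beta_i(0)a(t)_i$ are proportional to $\gamma(t)=(\kappa(t),-1-\kappa(t),1)$, where $\kappa(t)=\frac32-\frac1{2t}$. The line $y=0$ has the equation $\sum_i\beta_i\,a(t)_i=0$, so the direction of its image satisfies
\begin{equation}\label{eq:dir}
\sum_i\gamma(t)_i\,\varphi_u(t)_i/\mu_i=0\,.
\end{equation}
As $\kappa(\bar t)=\kappa$, the vector $\varphi_u(\bar t)$ is parallel to $\xi$. Also $a(t')+\frac12\one=\frac34(2t',0,1)$, so $a(\bar t')$ is a nonzero multiple of $\nu$ modulo $\one$. We can therefore fix $\sigma$ and $\bar\theta=(\bar z,\bar t,\bar t',\bar\alpha)$, with $\bar\alpha>0$, so that $\Psi_0(\bar\theta,0)=Z_1$.

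\medskip\noindent\emph{Step 3: three properties of $\Psi_0$.}
Let $F_0=\|\Psi_0-Z\|^2$. We regard $\Psi_0$ as a map into the six-dimensional space of matrices with zero column sums.

(i) \emph{The derivative of $\Psi_0$ at $(\bar\theta,0)$ is invertible.} Its image contains all matrices $z\one^T$ together with $\varphi_ua^T$, $\varphi_u'a^T$, $\varphi_ue_1^T$ and $\varphi_ye_1^T$. The vectors $\one,a,e_1$ are independent, and so are $\varphi_u,\varphi_y$. Since $\kappa'(t)\neq0$, differentiating~\eqref{eq:dir} shows that $\varphi_u,\varphi_u'$ are independent too.

(ii) \emph{The point $\bar\theta$ is a strict local minimum of $F_0(\cdot,0)$.} The columns of $\Psi_0(\theta,0)$ are collinear. By the Eckart--Young theorem, $Z_1$ is the unique nearest matrix to $Z$ with collinear columns. By (i), $\Psi_0$ is locally injective.

(iii) \emph{We have $\partial_\zeta F_0(\bar\theta,0)<0$.} In the $(u,y)$-plane, $\det(B-A,Q-A)$ equals $9t/4$ for $T_0(t)$ at $\delta=0$. It equals $3\alpha\zeta/4$ for the triple with coordinates $\sigma\alpha a(t')$ and $\sigma\zeta e_1$. Since $\varphi_{\mu,t,0}$ maps $T_0(t)$ to $(e_1,e_2,e_3)$, it follows that $\det(\Psi_0(\bar\theta,\zeta)|_V)$ is a positive multiple of $\zeta$. Because $\det(Z|_V)>0$, the gradient of $E\mapsto\det(E|_V)$ at $Z_1$ is a positive multiple of $Z_2$. Hence $\partial_\zeta F_0=-2\langle Z_2,\partial_\zeta\Psi_0\rangle<0$.

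\medskip\noindent\emph{Step 4: the depth.}
Let $k\geq3$ be the least integer with $(-1)^k=\sigma$ and $k2^{1-k}\leq\eps\bar\alpha/4$. For small $\eps$ we also have $k2^{1-k}>\eps\bar\alpha/16$, so $k$ has the required size. The function
\[U(\delta)=\frac{r^k-s^k}{\delta}=2^{1-k}\sum_{i\geq0}\binom{k}{2i+1}\delta^{2i}\]
is increasing and convex for $\delta\geq0$. For $\alpha\in[\bar\alpha/2,2\bar\alpha]$ we have $2U(0)\leq\eps\alpha\leq32U(0)$. So $U(\delta)=\eps\alpha$ defines a smooth function $\delta=\delta(\alpha)>0$, and the term $i=1$ shows that $\delta=O(1/k)$. By convexity $\delta U'(\delta)\geq U(\delta)-U(0)\geq\eps\alpha/2$, so $d\delta/d\alpha=O(1/k)$. Put $\eta=s^k/\eps$. Then $\eta\leq2^{-k}/\eps=O(1/k)$, and $d\eta/d\alpha=-\frac{k\eta}{2s}\,d\delta/d\alpha=O(1/k)$.

Let $T(\theta,\zeta)$ be the triangle $T_k(t')$, for $\delta=\delta(\alpha)$, with its first vertex shifted by $\sigma\eps\zeta$ in both $x$ and $y$. Its $u$- and $y$-coordinates are
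\[\sigma\eps\big(\alpha a_r(t')+\eta b(t')\big)\qquad\text{and}\qquad\sigma\eps\big(\eta a_s(t')+\zeta e_1\big)\,.\]
Write $\varphi_\theta=\varphi_{\mu+\eps z,\,t,\,\delta}$ and define
\[\Psi_\eps(\theta,\zeta)=\frac{\varphi_\theta(T(\theta,\zeta))-\mu\one^T}{\eps},\qquad F_\eps=\|\Psi_\eps-Z\|^2\,.\]
The loss of the matrix $\varphi_\theta(T(\theta,\zeta))$ is $\eps^2F_\eps(\theta,\zeta)$.

If $\delta,\eta,\eps$ are treated as independent variables, the numerator of $\Psi_\eps$ is smooth and vanishes at $\eps=0$. So the quotient is smooth, and it equals $\Psi_0$ at $\delta=\eta=\eps=0$. By the estimates above, $\Psi_\eps\to\Psi_0$ in $C^1$ near $(\bar\theta,0)$ as $\eps\to0$. Fix a small closed ball around $\bar\theta$ on which $\frac14<t<t'<1$. By (i)--(iii), for small $\eps$ the function $F_\eps(\cdot,0)$ attains its minimum over the ball at an interior point $\theta^*$. Moreover, near $(\theta^*,0)$ the map $\Psi_\eps$ is a local diffeomorphism and $\partial_\zeta F_\eps<0$.

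\medskip\noindent\emph{Step 5: the local minimum.}
Fix such an $\eps$. With the parameters of $\theta^*$, choose $t=t_0<t_1<\cdots<t_k=t'$ and put $S_j=\varphi_{\theta^*}(T_j(t_j))$. This is a nested chain with $S_0=\Delta$.

Let $(S'_j)$ be a nearby nested chain with $S'_0=\Delta$. Then $S'_k=\varphi_\theta(T(\theta,\zeta))$ for some $(\theta,\zeta)$ near $(\theta^*,0)$. The triangles $T'_j=\varphi_\theta^{-1}(S'_j)$ are nested and close to $T_j(t_j)$. We work in the coordinates $(x,y)$ that belong to $\theta$. By~\eqref{eq:model} and continuity, the numbers $\rho(T'_j)$ are positive and increasing, and the signs of $w(T'_j)$ and $h(T'_j)$ alternate. Lemma~\ref{lem:triangle} and the inequality of arithmetic and geometric means give
\[\left|\frac{w(T'_k)}{w(T'_0)}\right|^{1/k}+\left|\frac{h(T'_k)}{h(T'_0)}\right|^{1/k}\leq1\,.\]

Here $T'_0=T_0(t)$ and $T'_k=T(\theta,\zeta)$, now with the parameters of $\theta$. The first term equals $r$. The second equals $s=1-r$ at $\zeta=0$, and it is strictly increasing in $\zeta$, because
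\[|h(T(\theta,\zeta))|=r^{k+1}(1+r)\,\frac{s^kt'(1+s)+\eps\zeta}{r^kt'(1+r)+\eps\zeta}-s^{k+1}(1+s)\]
and $s<r$. Hence $\zeta\leq0$, and so
\[F_\eps(\theta,\zeta)\geq F_\eps(\theta,0)\geq F_\eps(\theta^*,0)\,.\]
Thus the chain $(S_j)$ is a local minimum. Since $F_\eps(\theta^*,0)\to\|Z_2\|^2>0$, its loss is positive for small $\eps$. The target is stochastic, so the global minimum is zero and this local minimum is spurious.
\end{proof}

\section{Conclusion}

For stochastic layers, the reduction from deep to two layer linear networks holds for products of spread below $(d-1)^{-k}$, and for $d\geq3$ this threshold is optimal up to a constant factor. Beyond it no bounded depth can take the place of two, even for the quadratic loss at width three.

We do not know whether the $\log\log$ term in Theorem~\ref{thm:typical} is needed, or at what depth a typical target with more than three states acquires spurious local minima. Our minima are not isolated, and we have not shown that a barrier separates them from the global minimum. Whether depth also keeps creating such barriers remains open.

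\end{document}
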